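# CONSISTENT ESTIMATION OF A DENSITY AND ITS FUNCTIONALS FOR ASSOCIATED RANDOM VARIABLES: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a family of densities with finite variance, each of which dominates the whole family up to a constant factor. Let $\theta(f)$ be a parameter with values in a separable metric space, for example $f$ itself. We observe a stationary associated sequence whose marginal density lies in $\mathcal F$ and whose covariances are bounded by an unknown member of a family $\mathcal C$ of sequences decreasing to zero. We determine when $\theta(f)$ has a consistent estimator. If all members of $\mathcal C$ are $O(c^*(k))$ for one sequence $c^*(k)\to0$, the estimable parameters are those estimable from independent observations. In every other case they are exactly those which depend continuously on the distribution function. The answer is the same if every bivariate density is known to be at most $B$ times the product of its marginals, for a given $B>1$. In particular, no density estimator is consistent for all associated sequences with a smooth marginal density and covariances tending to zero.

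*Keywords:* Density estimation; associated random variables; universal consistency; covariance decay; ergodic sequences

*AMS Subject Classification:* 62G07, 62G20, 60E15, 60G10

## 1. INTRODUCTION

A random vector $\mathbf X$ is called associated if
$$\operatorname{Cov}(\varphi(\mathbf X),\psi(\mathbf X))\ge0\tag{1.1}$$
for all bounded measurable $\varphi$ and $\psi$ which are nondecreasing in each coordinate. A sequence $\{X_n,n\ge1\}$ is associated when all the vectors $(X_1,\dots,X_n)$ are. The notion is due to Esary, Proschan and Walkup (1967). Its attraction for inference is that the dependence is controlled by the covariances.

Suppose that the sequence is stationary, with marginal density $f$ and distribution function $F$. If $\operatorname{Cov}(X_1,X_{1+k})\to0$, the sequence is ergodic (Newman, 1984), and so the empirical distribution function is consistent for $F$ (see also Yu, 1993). Results on estimating $f$ ask for more. Roussas (1991) and Bagai and Prakasa Rao (1995) studied kernel estimators. Dewan and Prakasa Rao (1999) studied the uniform consistency, for a Lipschitz density, of the general estimator
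$$f_n(x)=\frac1n\sum_{i=1}^n\phi_n(x,X_i).\tag{1.2}$$
These papers put quantitative conditions on the covariances. Work under weak dependence makes similar assumptions, often together with bounded bivariate densities (Ragache and Wintenberger, 2006).

Here we ask how much has to be known about the covariances before consistent estimation is possible by any method. One might hope that nothing has to be known, since the covariances can themselves be estimated and the amount of smoothing chosen accordingly. We show that this is false. Under a domination condition on the family of densities, we describe the estimable parameters for every family of decreasing covariance bounds. Only two cases occur. A known rate of decay, however slow, permits the estimation of everything that can be estimated from independent data. Without one, only continuous functions of $F$ can be estimated.

The closest earlier results concern general ergodic sequences. Györfi and Lugosi (1992) showed that kernel estimators can fail for them. Adams and Nobel (1998) showed, by cutting and stacking, that every density estimator fails for some ergodic sequence. Nobel, Morvai and Kulkarni (1998) obtained consistency when a bound on the variation of $f$ is known. Our theorem strengthens the result of Adams and Nobel in two ways. It gives a necessary and sufficient condition for an arbitrary parameter. Also, the sequences which defeat an estimator are associated, have absolutely continuous finite-dimensional laws, and have bivariate densities at most $Bf(x)f(y)$, with $B>1$ as close to one as we wish.

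## 2. THE MAIN THEOREM

Let $\mathcal F$ be a nonempty family of densities on $R$ with finite variance. We write $F,G$ for the distribution functions of $f,g$, and $\|\cdot\|$ for the supremum norm. Assume that
$$\text{for each } f\in\mathcal F \text{ there is } M<\infty \text{ with } g\le Mf \text{ a.e. for all } g\in\mathcal F.\tag{2.1}$$
This holds, for instance, for any uniformly bounded family of positive continuous densities on a compact interval.

A *parameter* is any map $\theta$ from $\mathcal F$ into a separable metric space $(\Theta,\rho)$. We call it *continuous* if
$$g_j,f\in\mathcal F,\quad\|G_j-F\|\to0\quad\Longrightarrow\quad\theta(g_j)\to\theta(f).\tag{2.2}$$

Let $\mathcal C$ be a nonempty family of nonincreasing sequences $\{c(k),k\ge1\}$ with limit zero. We say that $\mathcal C$ has a *common rate* if there is a sequence $c^*(k)\to0$ such that $c(k)=O(c^*(k))$ for each $c\in\mathcal C$. The implied constant may depend on $c$.

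Let $\mathcal P$ be the class of stationary associated sequences with marginal density $f\in\mathcal F$ such that, for some $c\in\mathcal C$,
$$\operatorname{Cov}(X_1,X_{1+k})\le c(k),\qquad k\ge1.\tag{2.3}$$
For $B>1$, let $\mathcal P_B$ consist of the members of $\mathcal P$ whose finite-dimensional laws are absolutely continuous and satisfy
$$f_{X_1,X_{1+k}}(x,y)\le Bf(x)f(y)\quad\text{a.e.},\qquad k\ge1.\tag{2.4}$$

An *estimator* is a sequence of Borel maps $\theta_n:R^n\to\Theta$. It is weakly (strongly) consistent on a class if $\theta_n(X_1,\dots,X_n)\to\theta(f)$ in probability (almost surely) for each member of the class. No uniformity is required.

**THEOREM 2.1** *Assume* (2.1)*. Let $\theta$ be a parameter and let $B>1$. The following are equivalent:*

(a) *$\theta$ has a weakly consistent estimator on $\mathcal P_B$;*

(b) *$\theta$ has a strongly consistent estimator on $\mathcal P$.*

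*Moreover:*

(i) *If $\mathcal C$ has a common rate, they hold if and only if $\theta$ has an estimator which is weakly consistent for i.i.d. samples from every $f\in\mathcal F$.*

(ii) *If $\mathcal C$ has no common rate, they hold if and only if $\theta$ is continuous.*

**COROLLARY 2.2** *Let $\mathcal F$ consist of the infinitely differentiable densities on $[0,1]$ with values in $[1/2,3/2]$. Fix $0<x_0<1$ and $0<\delta<1/2$. Each of the following has a consistent estimator on $\mathcal P$, or on $\mathcal P_B$, if and only if $\mathcal C$ has a common rate: $f$ in the $L^1$ norm, $f$ in the supremum norm on $[\delta,1-\delta]$, the value $f(x_0)$, the failure rate $f(x_0)/(1-F(x_0))$, $\int f^2$, and $\int f\log f$.*

*Proof* For i.i.d. samples all these are estimated by substituting the empirical distribution function and a kernel estimator truncated to $[1/2,3/2]$. None satisfies (2.2), as is seen from $f=1$ and $g_j(x)=1+\frac12\cos 2\pi j(x-x_0)$. ■

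*Remarks 2.3* The family of all sequences decreasing to zero has no common rate. Nor has the subfamily with $c(k)\le e^{-k}$ for infinitely many $k$, since such a sequence may stay constant for arbitrarily long stretches. On the other hand, if the densities in Corollary 2.2 have a *known* Lipschitz constant, the listed parameters are continuous by the Arzelà–Ascoli theorem, and no rate is needed.

The members of $\mathcal P$ are ergodic, and our estimator of a continuous parameter uses only the Glivenko–Cantelli property. Hence, under (2.1), continuity is also necessary and sufficient for estimation from all stationary ergodic sequences with marginal density in $\mathcal F$.

The value $B=1$ must be excluded, because uncorrelated associated variables are independent. Some condition like (2.1) is needed too. On the family of all densities on $[0,2]$, the indicator of $F(1)<1$ is discontinuous, but it is consistently estimated by the indicator of $\max_{i\le n}X_i>1$.

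Part (i) is the easier half. It is in the spirit of Nobel (2006), who transferred testing results from i.i.d. sequences to countable unions of uniformly ergodic families. For the i.i.d. problem itself see Le Cam and Schwartz (1960). The proof of (ii) misleads an estimator at a rapidly increasing sequence of times, as in Adams and Nobel (1998). Slowly switching components are used for a similar purpose in a testing problem by Yao (2026). The main work here is to preserve association, the exact marginal density and (2.4) through infinitely many steps.

## 3. SOME LEMMAS

We use the following facts from Esary, Proschan and Walkup (1967). Independent real random variables are associated. Association is preserved by independent unions, nondecreasing maps and limits in distribution. We also use the inequality of Newman (1980): if $(X,Y)$ is associated with finite variances and $\varphi,\psi$ are Lipschitz, then
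$$|\operatorname{Cov}(\varphi(X),\psi(Y))|\le\operatorname{Lip}(\varphi)\operatorname{Lip}(\psi)\operatorname{Cov}(X,Y).\tag{3.1}$$
Let $F_n$ be the empirical distribution function.

**LEMMA 3.1** *If* (2.1) *holds and $\mathcal C$ has a common rate, there are numbers $\varepsilon_n\to0$ such that, for each member of $\mathcal P$, almost surely $\|F_n-F\|\le\varepsilon_n$ for all large $n$.*

*Proof* Fix $f_0\in\mathcal F$, with the constant $M$ of (2.1). For $l\ge3$ choose $x_i$ with $F_0(x_i)=i/l$, $1\le i<l$. Let $\Phi_l$ consist of the constants $0,1$ and the functions which equal one up to $x_i$, vanish from $x_{i+1}$ on, and are linear in between. The indicator of any half-line $(-\infty,x]$ lies between two members of $\Phi_l$ whose $F$-integrals differ by at most $3M/l$. Hence
$$\|F_n-F\|\le\frac{3M}l+Z_l(n),\qquad Z_l(n)=\max_{\varphi\in\Phi_l}\Big|\int\varphi\,d(F_n-F)\Big|.$$
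By (3.1),
$$\operatorname{Var}\int\varphi\,dF_m\le\frac1m+\frac{2\operatorname{Lip}(\varphi)^2}m\sum_{k\le m}c(k).$$
So there are increasing integers $m_l$, depending only on $f_0$ and $c^*$, such that $EZ_l(m_l)=O(2^{-l})$ for each member of $\mathcal P$.

Compute the statistic $Z_l(m_l)$ on consecutive blocks of length $m_l$. By the maximal ergodic inequality, the probability that some initial average of these statistics exceeds $1/(2l)$ is at most $2lEZ_l(m_l)$. This is summable in $l$. An incomplete block contributes at most $m_l/n$ to $Z_l(n)$. Thus, almost surely, $Z_l(n)\le1/l$ for all large $l$ and all $n\ge2lm_l$. Take $\varepsilon_n=(3M+1)/l$, where $l$ is the largest integer with $2lm_l\le n$. ■

Definition (1.1) makes sense for a random element of any partially ordered measurable space (see Lindqvist, 1988). Independent associated elements $\xi,\xi'$ are jointly associated in the product order, since
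$$\operatorname{Cov}(\varphi,\psi)=E\operatorname{Cov}(\varphi,\psi\mid\xi')+\operatorname{Cov}(E[\varphi\mid\xi'],E[\psi\mid\xi']).$$
The next lemma lets a nondecreasing function depend in an arbitrary way on part of its argument.

**LEMMA 3.2** *Let $\ell$ be uniform on $\{0,\dots,q\}$ and let $Y$ be an independent random variable. Put $\omega=(\ell,Y)$ if $0<\ell<q$, and $\omega=\ell$ otherwise. Call $\ell$ the level of $\omega$, and declare $\omega<\omega'$ exactly when $\omega$ has the smaller level. Then $\omega$ is associated.*

*Proof* It suffices to consider indicators of increasing sets $A,A'$. Their covariance is
$$\Pr(A\cap A')\Pr((A\cup A')^c)-\Pr(A\setminus A')\Pr(A'\setminus A).$$
We may assume that both differences are nonempty. Each point of one is incomparable with each point of the other, so both lie in a single level. The second product is therefore at most $(q+1)^{-2}$. The greatest element lies in $A\cap A'$ and the least lies outside $A\cup A'$. The first product is therefore at least $(q+1)^{-2}$. ■

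Call a sequence $U=\{U_i,i\in Z\}$ *regular with range* $r\ge1$ if it is stationary and associated, its marginals are uniform on $(0,1)$, its finite-dimensional laws are absolutely continuous, and $U_0,U_k$ are independent for $k>r$. The densities of $(U_0,U_k)$, $k\ge1$, are its *pair densities*. Write $d_n(U,V)$ for the total variation distance between the laws of $(U_1,\dots,U_n)$ and $(V_1,\dots,V_n)$. The *sections* of a subset of $[0,1]^2$ are its horizontal and vertical sections.

We now show that the excess of the pair densities can be removed from any sufficiently thin set without losing association.

**LEMMA 3.3** *Let $U$ be regular with range $r$ and pair densities at most $b\le2$. Let $0<\varepsilon<1$ and $n\ge1$. There is $\eta>0$ with the following property. For every Borel set $S\subset[0,1]^2$ whose sections all have measure at most $\eta$, there is a regular sequence $V$ with range $r$, on an extension of the probability space, such that*
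$$\Pr(|V_i-U_i|>\varepsilon)\le\varepsilon\ \text{ for all } i,\qquad d_n(U,V)\le\varepsilon,\tag{3.2}$$
*and the pair densities of $V$ are at most $b+\varepsilon$ everywhere and at most $1+\varepsilon$ on $S$.*

*Proof* We shall choose a large integer $q$, then a small $t>0$, then a large integer $N$, all independently of $S$. Put
$$\kappa=\frac2{q+1},\qquad s=(r+1)q,\qquad \pi=\frac{1-2t}N,\qquad\eta=\frac{\kappa\pi}{rN}.$$
Take variables $\ell_i,Y_i,W_i,O_i$, $i\in Z$, independent of each other and of $U$. Here $\ell_i$ is uniform on $\{0,\dots,q\}$, the variables $Y_i,W_i$ are uniform on $(0,1)$, and $O_i$ takes the values $-2N,0,2N$ with probabilities $t,1-2t,t$. Form $\omega_i$ from $\ell_i,Y_i$ as in Lemma 3.2. Let $\mathcal G$ be the $\sigma$-field generated by all the $\ell_i,Y_i,W_i$.

*Choice of an interval.* Put $L_i=\ell_{i-r}+\dots+\ell_i\in[0,s]$ and
$$D_i=\min\{N,\max\{s-1,\lfloor NU_i\rfloor+L_i+O_i\}\}.\tag{3.3}$$
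Call the values $s,\dots,N-1$ inner, and the values $s-1,N$ outer. For inner $d$ we have $\Pr(D_i=d\mid\mathcal G)=\pi$. Each outer value has probability between $t$ and $t+s/N$. Divide $[0,1]$ into consecutive intervals $I_{s-1},\dots,I_N$ with $|I_d|=\Pr(D_0=d)$. Let $\psi_d$ be the increasing affine map of $[0,1]$ onto the closure of $I_d$.

*Choice of a position in the interval.* Let
$$S^*=\{(y,y'):(\psi_d(y),\psi_{d'}(y'))\in S\text{ for some inner }d,d'\}.$$
Its sections have measure at most $N\eta/\pi=\kappa/r$. Say that $i$ is *accepted* if $0<\ell_i<q$ and there is no $j\in\{i-r,\dots,i-1\}$ with $0<\ell_j<q$ and $(Y_j,Y_i)\in S^*$. Otherwise $i$ is *rejected*. The union bound gives
$$\Pr(i\text{ is rejected}\mid Y_j=y)\le2\kappa\qquad\text{for all }i,j,y.\tag{3.4}$$
Thus $\alpha(y)=\Pr(i\text{ is rejected}\mid Y_i=y)$ lies in $[\kappa,2\kappa]$. Let $\Lambda$ be the quantile function of the density $\alpha/\int\alpha$. This density is at most $2$.

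Put $\hat Y_i=Y_i$ if $i$ is accepted, and $\hat Y_i=\Lambda(W_i)$ otherwise. The density of $\hat Y_i$ is $(1-\alpha)+\alpha=1$. Define
$$V_i=\begin{cases}\psi_{D_i}(\hat Y_i),& D_i\text{ inner},\\ \psi_{D_i}(W_i),&D_i\text{ outer}.\end{cases}$$

*Regularity.* The sequence $V$ is stationary. For inner $d$ the event $D_i=d$ is independent of $\hat Y_i$, and $D_i$ is independent of $W_i$. Hence $V_i$ is uniform. Each $V_i$ is one of finitely many affine images of $Y_i$, $W_i$ or $\Lambda(W_i)$, so the finite-dimensional laws are absolutely continuous. Since $V_i$ is a function of
$$U_i,\ O_i,\ W_i,\ \omega_{i-r},\dots,\omega_i,$$
the variables $V_0,V_k$ are independent for $k>r$.

This function is nondecreasing in each argument. For $W_i$ this is clear. Raising $U_i$ or $O_i$ either raises $D_i$ or leaves $V_i$ unchanged. Strictly raising some $\omega_j$ strictly raises $L_i$. Then either $D_i$ increases, or $D_i$ stays at an outer value, in which case $V_i$ is unchanged. By Lemma 3.2, $V$ is associated.

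*Pair densities.* Let $1\le k\le r$. Split the law of $(\hat Y_0,\hat Y_k)$ according to which of $0,k$ are accepted. The part where both are accepted has density at most one, and zero on $S^*$. By (3.4), the other three parts have densities at most $4\kappa$, $4\kappa$ and $8\kappa$.

If $d,d'$ are inner, then $\Pr(D_0=d,D_k=d'\mid\mathcal G)\le b\pi^2$. On $I_d\times I_{d'}$ the density of $(V_0,V_k)$ is therefore at most $b+32\kappa$, and at most $32\kappa$ at points of $S$.

A given outer value of $D_i$ requires either a specified nonzero value of $O_i$, or that $U_i$ lie in a specified interval of length $s/N$. Hence, if $d$ or $d'$ is outer,
$$\Pr(D_0=d,D_k=d'\mid\mathcal G)\le\Big(1+\frac{2s}{Nt}\Big)^2|I_d||I_{d'}|.$$
In this case the variables to which $\psi_d,\psi_{d'}$ are applied are independent and uniform. So the density on $I_d\times I_{d'}$ is at most $(1+2s/(Nt))^2$. The required bounds follow when $\kappa$ and $s/(Nt)$ are small.

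*Closeness.* With probability at least $1-2\kappa-2t-2s/N$, the variable $V_i$ equals
$$V_i^\circ=|I_{s-1}|+(1-2t)\frac{\lfloor NU_i\rfloor+Y_i+L_i-s}N.$$
This variable does not depend on $S$, and $|V_i^\circ-U_i|\le3t+(2s+1)/N$. Given the $\ell_i$, the density of $(V_1^\circ,\dots,V_n^\circ)$ is obtained by averaging that of $(U_1,\dots,U_n)$ over cubes of side $1/N$ and applying an affine change of variables. This change tends to the identity, uniformly in the $\ell_i$, as $t\to0$ and $s/N\to0$. Approximating the density in $L^1$ by a continuous function with compact support, we get $d_n(U,V^\circ)\to0$. This proves (3.2). ■

For the rest of this section, fix $M\ge2$ and densities $\gamma_j\le M$ on $[0,1]$ whose distribution functions satisfy $\Gamma_j(u)\to u$ uniformly. Approximation by step functions shows that
$$\int(\gamma_j-1)\varphi\to0\qquad\text{for every }\varphi\in L^1[0,1].\tag{3.5}$$
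Fix also $a>0$ such that $b_0=1+4aM^2<2$.

For each $K\ge2$ choose a set $J$ of $K$ indices such that
$$\sup_u|\Gamma_j(u)-u|\le K^{-2}\quad(j\in J),\qquad\Big|\int\prod_{j\in J'}(\gamma_j-1)\Big|\le2^{-K}\quad(\emptyset\ne J'\subset J).\tag{3.6}$$
By (3.5) the indices can be chosen one at a time.

Consider independent switches labelled by $J$ and by one further symbol $e$. Switch $j\in J$ is on with probability $a/K$, and switch $e$ with probability $1-a$. Define the *state* to be $-$ if no switch is on, $\sigma$ if $\sigma$ is the only switch on, and $+$ if at least two are on. The probabilities $p_\sigma$ of the states satisfy
$$p_e\ge1-2a,\qquad \frac{a^2(1-a)}K\le p_j=\frac{a^2}K\Big(1-\frac aK\Big)^{K-1}\le\frac{a^2}K\quad(j\in J).\tag{3.7}$$

**LEMMA 3.4** *There are distribution functions $H_\sigma$ on $[0,1]$, indexed by the states, with densities $h_\sigma\le M$, such that $H_j=\Gamma_j$ for $j\in J$ and*
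$$H_+\le H_\sigma\le H_-,\quad|H_\sigma(u)-u|\le K^{-2},\quad\sum_\sigma p_\sigma h_\sigma=1,\quad\sum_\sigma p_\sigma h_\sigma^2\le b_0.\tag{3.8}$$
*They have the following properties as $K\to\infty$.*

(a) *Put $w(x,y)=\sum_\sigma p_\sigma h_\sigma(x)h_\sigma(y)$. For fixed $0<\varepsilon<1$, the sections of $\{w>1+\varepsilon\}$ have measure $o(1/K)$, uniformly.*

(b) *Let $\mu$ be a fixed absolutely continuous law on $[0,1]^n$, and let $\mu_\sigma$ be its image when the quantile function $H_\sigma^{-1}$ is applied to every coordinate. Then $\sum_\sigma p_\sigma\mu_\sigma\to\mu$ in total variation.*

*Proof* Write $\delta=K^{-2}$ and put
$$H_-(u)=\min\{Mu,u+\delta,1\},\qquad H_+(u)=\max\{0,u-\delta,1-M(1-u)\}.$$
Both have density one on $(\delta,1-\delta)$. Every distribution function on $[0,1]$ which has density at most $M$ and is within $\delta$ of the identity lies between them. Define $h_e$ by
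$$h_e-1=-p_e^{-1}\sum_{\sigma\ne e}p_\sigma(h_\sigma-1).\tag{3.9}$$
Then $\int h_e=1$, $|h_e-1|\le4aM\le1/2$ and $|H_e(u)-u|\le\delta$. Also
$$\sum_\sigma p_\sigma(h_\sigma-1)^2\le2aM^2+16a^2M^2\le4aM^2.$$
This gives (3.8).

(a) We have
$$w(x,y)-1=\sum_{\sigma\ne e}p_\sigma(h_\sigma(x)-h_e(x))(h_\sigma(y)-1).$$
Fix $x$. For $y\in(\delta,1-\delta)$ the right side is $K^{-1}\sum_{j\in J}\beta_j(\gamma_j(y)-1)$, with $|\beta_j|\le a^2M\le1$.

We use the standard argument for multiplicative systems (*cf.* Azuma, 1967). Let $\lambda=\varepsilon/(2M^2)$. Since $e^z\le(1+z)e^{z^2}$ for $|z|\le1/2$, (3.6) gives
$$\int\exp\Big(\lambda\sum_j\beta_j(\gamma_j-1)\Big)\le e^{K\lambda^2M^2}\int\prod_j(1+\lambda\beta_j(\gamma_j-1))\le2e^{K\lambda^2M^2}.$$
By Markov's inequality the section at $x$ has measure at most $2K^{-2}+2\exp(-K\varepsilon^2/(4M^2))$. As $w$ is symmetric, (a) follows.

(b) Taking images and mixtures does not increase total variation distance. We may therefore assume that $\mu$ has a continuous density $v$. The density of $\mu_\sigma$ is then
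$$v(H_\sigma(x_1),\dots,H_\sigma(x_n))\prod_{i=1}^nh_\sigma(x_i).$$
By uniform continuity of $v$, it suffices to prove that $\sum_\sigma p_\sigma h_\sigma^{\otimes n}\to1$ in $L^1$. By (3.6),
$$\Big\|\frac1K\sum_{j\in J}\gamma_j^{\otimes n}-1\Big\|_2^2=\frac1{K^2}\sum_{j,j'\in J}\Big(\int\gamma_j\gamma_{j'}\Big)^n-1\le\frac{M^n}K+(1+2^{-K})^n-1\to0.\tag{3.10}$$
The $p_j$, $j\in J$, are equal, so this deals with the states in $J$. Clearly $h_\pm\to1$ in $L^1$. The same holds for $h_e$, by (3.9) and the case $n=1$ of (3.10). The tensor powers of these three densities therefore also tend to one in $L^1$. ■

Fix a nondecreasing $Q\in L^2(0,1)$, and write $C_k(U)=\operatorname{Cov}(Q(U_0),Q(U_k))$. The next lemma is one step of the construction. It changes $U$ slightly, so that for a long time it imitates a sequence with a different marginal law, with a probability which does not depend on the size of the change.

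**LEMMA 3.5** *Let $U$ be regular with range $r$ and pair densities at most $b$, where $b_0\le b\le2$. Let $\varepsilon>0$ and $n\ge1$. There are a regular sequence $V$ with range $r$ and a finite nonempty set $J$ of indices for which the following hold, with $V^j_i=\Gamma_j^{-1}(V_i)$.*

(a) *The pair densities of $V$ are at most $b+\varepsilon$, and $C_k(V^j)\le C_k(U)+\varepsilon$ for all $j\in J$ and $k\ge1$.*

(b) *For every $n'$ there is a regular sequence $U'$ with pair densities at most $b+\varepsilon$, such that $d_n(U,U')\le\varepsilon$, $C_k(U')\le C_k(U)+\varepsilon$ for all $k\ge1$, and, for every Borel set $A$,*
$$\Pr((U'_1,\dots,U'_{n'})\in A)\ge\frac{a^2}2\min_{j\in J}\Pr((V^j_1,\dots,V^j_{n'})\in A).\tag{3.11}$$

*Proof* Let $0<\tau<\min(1,\varepsilon/5)$. A further restriction on $\tau$, depending only on $Q$, $M$ and $\varepsilon$, is made below. Take $\eta$ from Lemma 3.3, applied with $\tau$ and $n$. In the notation of Lemma 3.4, put $S_0=\{w>1+\tau\}$ and
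$$S=\bigcup_\sigma\{(u,v):(H_\sigma^{-1}(u),H_\sigma^{-1}(v))\in S_0\}.$$
The sections of $S$ have measure at most $(K+3)M\cdot o(1/K)$. Fix $K$ so large that this is at most $\eta$, that $K^{-2}\le\tau$, and that the distance in Lemma 3.4(b) is at most $\tau$ for the law of $(U_1,\dots,U_n)$. This determines $J$. Let $V$ be given by Lemma 3.3 for this $S$.

We next let the switches vary slowly in time. Take independent uniform variables $\xi_{\sigma,i}$, for $\sigma\in J\cup\{e\}$ and $i\in Z$, independent of $(U,V)$. For an integer $T\ge1$ the variable
$$\Big(\max_{i-T<l\le i}\xi_{\sigma,l}\Big)^T$$
is uniform. Switch $\sigma$ is on at time $i$ when this variable exceeds $1-a/K$ (for $\sigma\in J$) or $a$ (for $\sigma=e$). The resulting state $\sigma_i$ has law $(p_\sigma)$, and
$$\Pr(\sigma_i\ne\sigma_{i+1})\le\frac{2(K+1)}{T+1}.\tag{3.12}$$
Define
$$U_i'=H_{\sigma_i}^{-1}(V_i).$$
Turning on one more switch moves the state from $-$ to a member of $J\cup\{e\}$, or moves it to $+$, or leaves it at $+$. By (3.8) this cannot decrease $U'_i$. Thus $U'$ is a nondecreasing function of $V$ and the $\xi_{\sigma,i}$, and so it is associated. Its marginals are uniform because $\sum p_\sigma h_\sigma=1$. It is stationary with absolutely continuous finite-dimensional laws. Hence it is regular with range $\max(r,T)$.

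For $k>r$ the density of $(U_0',U_k')$ is $E[h_{\sigma_0}(x)h_{\sigma_k}(y)]$. This is at most $b_0$ by (3.8) and the Cauchy–Schwarz inequality. For the same reason $w\le b_0$.

Now let $k\le r$. By the definition of $S$, the conditional density of $(U_0',U_k')$ given $\sigma_0=\sigma_k=\sigma$ is at most $(1+\tau)h_\sigma(x)h_\sigma(y)$ on $S_0$, and at most $(b+\tau)h_\sigma(x)h_\sigma(y)$ elsewhere. Given any other pair of states it is at most $3M^2$. The unconditional density is therefore at most
$$\max\{(1+\tau)b_0,\ (b+\tau)(1+\tau)\}+3M^2\Pr(\sigma_0\ne\sigma_k).$$
By (3.12) this is at most $b+5\tau$ for large $T$.

Also by (3.12), the state is constant on $\{1,\dots,\max(n,n')\}$ with probability tending to one as $T\to\infty$. The choice of $K$ and (3.2) then give $d_n(U,U')\le3\tau$ for large $T$. By (3.7), each of the disjoint events $\{\sigma_1=\dots=\sigma_{n'}=j\}$, $j\in J$, has probability at least $a^2/(2K)$ for large $T$. These events are independent of $V$, and on the $j$-th of them $U'_i=V^j_i$ for $1\le i\le n'$. This proves (3.11).

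Finally, let $Z$ be $U'_i$ or $V_i^j$. Its density is at most $M$, and $\Pr(|Z-U_i|>2\tau)\le\tau$. Approximating $Q$ in $L^2$ by a continuous function on $[0,1]$, we see that $\|Q(Z)-Q(U_i)\|_2\to0$ as $\tau\to0$, uniformly over all such $Z$. Since $\|Q(Z)\|_2\le\sqrt M\|Q\|_2$, the covariance bounds follow from the Cauchy–Schwarz inequality when $\tau$ is small enough. ■

## 4. PROOF OF THEOREM 2.1

Statement (b) implies (a). Statement (a) implies estimability from i.i.d. samples, since these belong to $\mathcal P_B$. Three implications remain.

Fix a countable subfamily of $\mathcal F$ which is dense for the distance $\|F-G\|$. Let $\hat f_n$ be its first member whose distribution function $\hat F_n$ minimizes the distance to $F_n$ to within $1/n$. This choice is measurable, and
$$\|\hat F_n-F\|\le2\|F_n-F\|+1/n.\tag{4.1}$$

**Continuity implies (b).** For a member of $\mathcal P$ satisfying (2.3), apply Lemma 3.1 to the family $\{c\}$. It gives $\|F_n-F\|\to0$ almost surely. By (4.1) and (2.2), $\theta(\hat f_n)\to\theta(f)$ almost surely.

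**With a common rate, estimability from i.i.d. samples implies (b).** Let $\theta_m$ be weakly consistent for i.i.d. samples, and let $\{y_\nu\}$ be dense in $\Theta$. Put
$$P_m(G;\nu,k)=G^{\otimes m}\{\rho(\theta_m,y_\nu)<1/k\}.$$
This is a uniformly continuous function of $G$ on $\mathcal F$. Indeed, fix $f_0\in\mathcal F$. By (2.1), $G^{\otimes m}\le M^mF_0^{\otimes m}$ as measures, and any Borel set can be approximated in $F_0^{\otimes m}$-measure by a finite union of rectangles.

By Lemma 3.1 and (4.1), we can therefore let $m=m(n)\to\infty$ so slowly that, for each member of $\mathcal P$, almost surely for large $n$,
$$|P_m(\hat F_n;\nu,k)-P_m(F;\nu,k)|\le1/4\qquad\text{for all }\nu,k\le m.$$
Among the pairs $\nu,k\le m$ with $P_m(\hat F_n;\nu,k)>1/2$, take the one with the largest $k$ and then the smallest $\nu$. Estimate $\theta(f)$ by $y_\nu$, or by $y_1$ if there is no such pair.

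Given $k$, choose $\nu$ with $\rho(y_\nu,\theta(f))<1/k$. Then $P_m(F;\nu,k)\to1$, so $(\nu,k)$ is eventually one of the competing pairs. The selected pair $(\nu',k')$ then has $k'\ge k$. The two corresponding balls intersect, since each has probability greater than $1/2$ under the same law. Hence $\rho(y_{\nu'},\theta(f))<3/k$. This proves (b).

**Without a common rate, (a) implies continuity.** We may assume $B\le2$. Suppose that $\theta_n$ is weakly consistent on $\mathcal P_B$, and that there are $f,g_j\in\mathcal F$ and $\Delta>0$ with
$$\|G_j-F\|\to0,\qquad\rho(\theta(g_j),\theta(f))\ge2\Delta\quad\text{for all }j.\tag{4.2}$$
Take $M\ge2$ with $g_j\le Mf$, and put $Q=F^{-1}$. Let $\Gamma_j$ be the distribution function of $F(Y)$ when $Y$ has density $g_j$. It has a density at most $M$, and $|\Gamma_j(u)-u|\le\|G_j-F\|$. Since $Q(F(Y))=Y$ almost surely, $Q$ carries $\Gamma_j$ to $G_j$. Choose $a>0$ with $b_0=1+4aM^2<B$. Lemma 3.5 is now available.

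We first build a countable tree of possible constructions. We then choose $c\in\mathcal C$, and finally a branch which respects $c$.

*The tree.* A node is a triple $(U,b,n)$, where $U$ is a regular sequence, specified by its law and a range, whose pair densities are at most $b\in[b_0,B)$. The root consists of an i.i.d. uniform sequence, $b=b_0$ and $n=1$.

Given a node and an integer $m\ge1$, apply Lemma 3.5 with $\varepsilon=1/m$, and fix the resulting $V$ and $J$. The node has an $m$-th child if $b+1/m<B$ and all the sequences $\{Q(V_i^j)\}$, $j\in J$, belong to $\mathcal P_B$. These sequences have marginal densities $g_j$. So, by consistency and (4.2), there is then $n'>n$ such that
$$\Pr((V_1^j,\dots,V^j_{n'})\in A_{n'})\ge1/2\qquad\text{for all }j\in J,$$
where
$$A_{n'}=\{u:\rho(\theta_{n'}(Q(u_1),\dots,Q(u_{n'})),\theta(f))\ge\Delta\}.$$
Take $U'$ from Lemma 3.5(b) for this $n'$. The child is $(U',b+1/m,n')$. By (3.11),
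$$\Pr((U_1',\dots,U'_{n'})\in A_{n'})\ge a^2/4.\tag{4.3}$$
Let $R_m$ be a range of $U'$, chosen with $R_m\ge m$.

*The covariance bound.* Enumerate the nodes which have infinitely many children. For the $\nu$-th of them put
$$c_\nu(k)=1/\max\{m:\text{the }m\text{-th child exists and }R_m\le k\},$$
with $c_\nu(k)=1$ if this set is empty. Then $c_\nu\le1$ and $c_\nu(k)\to0$. Hence
$$c^*(k)=1/k+\sum_\nu2^{-\nu}c_\nu(k)\to0.$$
As $\mathcal C$ has no common rate, some $c\in\mathcal C$ is not $O(c^*)$. In particular $c(k)>0$ for all $k$.

If $m\,c(R_m)$ were bounded at the $\nu$-th node, the monotonicity of $c$ would give $c=O(c_\nu)$, and so $c=O(c^*)$. Therefore
$$\limsup_{m\to\infty}m\,c(R_m)=\infty\tag{4.4}$$
at every node with infinitely many children.

*The branch.* Starting from the root, we choose nodes $(U^{(l)},b_l,n_l)$, $l\ge0$, such that
$$C_k(U^{(l)})\le(1-2^{-l})c(k),\qquad k\ge1.\tag{4.5}$$
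The root satisfies this. Suppose that the $l$-th node has been chosen, with range $r$.

Let $m$ be so large that $b_l+1/m<B$ and $1/m\le2^{-l}c(r)$. The sequences $\{Q(V_i^j)\}$ are obtained from $V$ by applying a nondecreasing function to each term. They are thus stationary and associated, have absolutely continuous finite-dimensional laws, and satisfy (2.4). They satisfy (2.3) for $k\le r$ by Lemma 3.5(a), and their covariances vanish for $k>r$. Hence the $m$-th child exists for all large $m$.

By (4.4) we can choose such an $m$ with
$$1/m\le2^{-l-1}c(R_m),\qquad1/m\le2^{-l-4}a^2.\tag{4.6}$$
Take this child as the next node. For $k\le R_m$, Lemma 3.5(b) gives
$$C_k(U^{(l+1)})\le(1-2^{-l})c(k)+1/m\le(1-2^{-l-1})c(k).$$
For $k>R_m$ the covariance is zero. So (4.5) persists.

*The limit.* We have $n_l\uparrow\infty$ and, by (4.6),
$$d_{n_l}(U^{(l)},U^{(l+1)})\le2^{-l-4}a^2.$$
All finite-dimensional laws therefore converge in total variation. The limits define a stationary associated sequence $U$ with uniform marginals, absolutely continuous finite-dimensional laws and pair densities at most $B$. Moreover
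$$d_{n_l}(U^{(l)},U)\le a^2/8.\tag{4.7}$$

Put $X_i=Q(U_i)$. The marginals are fixed and $Q\in L^2$, so the products $Q(U_0^{(l)})Q(U_k^{(l)})$ are uniformly integrable. Hence (4.5) gives (2.3) in the limit. Thus $\{X_i\}$ belongs to $\mathcal P_B$ and has marginal density $f$. But (4.3) and (4.7) give
$$\Pr\big(\rho(\theta_{n_l}(X_1,\dots,X_{n_l}),\theta(f))\ge\Delta\big)\ge a^2/8\qquad\text{for every }l\ge1.$$
This contradicts weak consistency and completes the proof. ■

The obstruction disappears under a stronger form of positive dependence. A bivariate density $p$ is *totally positive of order two* if
$$p(x,y)p(x',y')\ge p(x,y')p(x',y)\qquad\text{for }x<x',\ y<y'.\tag{4.8}$$

**PROPOSITION 4.1** *Let $\{X_n\}$ be stationary and associated, with finite variance, marginal density $f$ and $\operatorname{Cov}(X_1,X_{1+k})\to0$. Suppose that each pair $(X_1,X_{1+k})$, $k\ge1$, has a density satisfying* (4.8)*. In* (1.2) *take $\phi_n(x,y)=h_n^{-1}\phi((x-y)/h_n)$, where $\phi$ is a bounded density with compact support. If $h_n\to0$ and $nh_n\to\infty$, then $E\int|f_n-f|\to0$.*

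*Proof* Let $A$ and $A'$ be a left and a right half-line, each of $F$-probability $\delta\in(0,1/2)$. Let $I$ be the bounded interval between them. Write $P_k$ and $p_k$ for the law and density of $(X_1,X_{1+k})$. Integrating (4.8) gives, for almost all $x,y\in I$,
$$p_k(x,y)P_k(A\times A')\le\int_Ap_k(u,y)\,du\int_{A'}p_k(x,v)\,dv,$$
$$\delta\int_Ap_k(u,y)\,du\le f(y)P_k(A\times A),\qquad\delta\int_{A'}p_k(x,v)\,dv\le f(x)P_k(A'\times A').$$
By (3.1) and the continuity of $F$, the three probabilities tend to $\delta^2$. Given $\eta>0$, we thus have $p_k(x,y)\le(1+\eta)f(x)f(y)$ on $I^2$ for all $k\ge k_0$, say.

Let $\tilde f_n$ be (1.2) with the terms for which $X_i\notin I$ omitted. Then
$$\operatorname{Var}\tilde f_n(x)\le\frac{2k_0\|\phi\|}{nh_n}E\tilde f_n(x)+\eta\,(E\tilde f_n(x))^2.$$
The $\tilde f_n$ vanish outside a fixed bounded interval. Taking square roots and integrating, we get $\limsup E\int|\tilde f_n-E\tilde f_n|\le\sqrt\eta$. The omitted terms contribute at most $4\delta$ to $E\int|f_n-Ef_n|$, and $\int|Ef_n-f|\to0$. Now let $\eta$ and $\delta$ tend to zero. ■

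*Remarks 4.2* Under (4.8), therefore, the usual bandwidth conditions for independent data give $L^1$ consistency, however slowly the covariances tend to zero. Under association and (2.4) alone, Corollary 2.2 shows that no choice of $\phi_n$ in (1.2), no data-driven bandwidth and no nonlinear procedure achieves this.
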